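# Exact and Stable Backpropagation for Discrete Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one exact trajectory of a continuous-time Markov chain can be backpropagated without bias, and we identify when the gradient remains stable over arbitrarily long times. Straight-through estimators replace the finite differences of a continuation value by derivatives. We instead carry the finite differences along the sampled path with an explicit linear rule, reflected transport. Among all exact one-step rules, it uniquely minimizes the instantaneous growth of the mean-square tangent, and the minimum is minus twice the Bakry–Émery curvature of the chain. Positive curvature therefore bounds the variance at every horizon, as it does in reversible dimerization at all copy numbers. We then treat every bounded reaction network whose rate equations have a globally attracting, linearly stable positive equilibrium. At large system size $\Omega$, a local correction for reaction cycles gives an unbiased gradient whose variance, after a logarithmic transient, is $O(1/\Omega)$ uniformly in time. One trajectory of duration $T$ then estimates steady-state sensitivities with mean-square error $O(\log\Omega/(\Omega T))$. Two converse results show that macroscopic stability is needed, and that long reaction cycles rule out every one-step rule.

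## Introduction

Continuous-time Markov chains (CTMCs) describe chemical and biological systems in which individual reactions matter. Their trajectories can be sampled exactly (1), but fitting or designing a model with many parameters also requires gradients. For a stable differential equation, backpropagation is exact, returns all parameter derivatives from one solution, and does not deteriorate as the solution gets longer. The question is whether a jump process admits a rule with the same three properties.

Straight-through methods keep the exact forward path and approximate the backward pass (2–4). For the propensity straight-through (PST) estimator, Vilar and Saiz (2) isolated the approximation. The true gradient involves finite differences of the continuation value between reachable states, whereas PST propagates directional derivatives. They bounded the error at one event, and noted that the dynamics may amplify or damp it. Burger et al. (5) examined long trajectories and found a difficulty already in reversible dimerization. The variance of the Gumbel-Softmax estimator can grow exponentially with the number of events, and that of the unbiased score-function and alternative-path estimators grows linearly.

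Other long-time methods give up one of the three properties or converge slowly. The centered score estimator has relative variance of order one in the system size (6). Applied to ergodic averages, its variance is bounded in time but does not vanish (7–9). Truncating the score introduces bias (10), and regenerative versions depend on returns to a reference state (11). Coupling methods remove bias by simulating additional paths (12–14).

Here we construct an exact backward rule for every finite CTMC and prove that it is optimal, with a stability rate given by Bakry–Émery curvature (15). Our main result removes the curvature hypothesis for reaction networks: stability of the rate equations is enough for exact gradients with time-uniform variance.

The construction is a discrete counterpart of the damped parallel transport in Bismut's formula (16). Chafaï and Joulin (17) represented discrete gradients of birth–death semigroups along a modified process, and asked for two-sided and multidimensional versions. The intertwining curvature of Münch, Wirth, and Zhang (18) uses semigroups on edge functions and gives a sufficient condition for a Bakry–Émery bound. Misumi (19) constructs transport along jump processes from a prescribed energy form or connection. The curvature matrix and the minimization that defines it are known (20, 21), as is the equivalence between curvature bounds and semigroup gradient estimates (22). The contributions here are the exact transport that attains this curvature along the original chain, its optimality, and the stability theorem for reaction networks.

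## Results

### Reflected transport and exact trajectory sensitivity

Consider a finite CTMC $X_t$ with rates $q(x,y;\theta)$, where $q(x,x)=0$. The rates are smooth in $\theta$, and neither the set of allowed transitions nor the initial state depends on $\theta$. Reversibility is not assumed, and absorbing states are allowed. Write $q_0(x)=\sum_yq(x,y)$, let $L$ be the generator, and let $P_t=e^{tL}$.

A tangent vector $v$ at $x$ has one component $v_y$ for each successor $y$ of $x$. Define

$$\langle u,v\rangle=\sum_yq(x,y)u_yv_y,\qquad Df(x)_y=f(y)-f(x),\qquad g(x)_y=\partial_\theta\log q(x,y),$$

and $|v|^2=\langle v,v\rangle$. Thus $|g|^2$ is the Fisher information rate.

A *one-step rule* assigns linear maps $A$ and $B_y$ to each state $x$. The tangent follows $\dot v=Av+g$ between events and is replaced by $B_yv$ at a jump to $y$. Starting from $v_0=0$, the estimator is

$$G_T=\langle v_T,Df(X_T)\rangle .$$

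Let $W_{s,t}$ be the propagator without the source $g$, and $W_t=W_{0,t}$. The rule is *exact* if, for all $x,v,f,t$,

$$\mathbb E_x\langle W_tv,Df(X_t)\rangle=\langle v,DP_tf(x)\rangle. \tag{1}$$

To define *reflected transport*, set $\varphi(x)=0$ and $\varphi(y)=v_y$ on the successors of $x$. For $z$ at directed distance exactly two from $x$, set

$$\varphi(z)=2\,\frac{\sum_yq(x,y)q(y,z)v_y}{\sum_yq(x,y)q(y,z)}. \tag{2}$$

The rule is $B^*_yv=D\varphi(y)$, together with

$$(A^*v)_u=L\varphi(u)-L\varphi(x)+[q_0(x)-q_0(u)]v_u+\sum_y\frac{q(x,y)q(y,u)}{q(x,u)}(2v_y-v_u). \tag{3}$$

The new component $\varphi(z)-v_y$ is the reflection of $v_y$ about its average over the two-step routes to $z$.

**Theorem 1.** *Reflected transport is exact. Every exact rule satisfies $\mathbb EG_T=\partial_\theta\mathbb Ef(X_T)$ for all $f$ and $T$.*

Transposing the linear updates gives the backward pass. With $\lambda_t=W_{t,T}^{\dagger}Df(X_T)$, the estimator for all parameters is

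$$\int_0^T\sum_y\lambda_{t,y}\,\nabla_\theta q(X_t,y)\,dt .$$

By Eq. 1, the conditional mean of $\lambda_t$ given the past is $DP_{T-t}f(X_t)$. These are the finite differences that PST approximates. No continuous extension of the state or observable is involved.

### Curvature determines the optimal stability rate

For any rule, the instantaneous growth of the mean-square tangent is

$$\mathcal E(v)=\frac{d}{dt}\Big|_{t=0}\mathbb E_x|W_tv|^2=2\langle v,Av\rangle+\sum_yq(x,y)\big(|B_yv|^2-|v|^2\big).$$

Define

$$\Gamma_2(f)=\tfrac12L|Df|^2-\langle Df,DLf\rangle,\qquad \mathrm{Ric}_x(v)=\min\{\Gamma_2(f)(x):Df(x)=v\}.$$

The Bakry–Émery condition $CD(K,\infty)$ states that $\mathrm{Ric}_x(v)\ge K|v|^2$ for all $x$ and $v$.

**Theorem 2.** *Every exact one-step rule satisfies*

$$\mathcal E(v)=-2\,\mathrm{Ric}_x(v)+\sum_yq(x,y)\,|B_yv-B_y^*v|^2. \tag{4}$$

*Hence reflected transport is the unique exact rule minimizing $\mathcal E$ at every state and in every direction. For $K\in\mathbb R$, the following are equivalent:*

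*(i) The chain satisfies $CD(K,\infty)$.*

*(ii) Reflected transport satisfies $\mathbb E_x|W_tv|^2\le e^{-2Kt}|v|^2$ for all $x,v,t$.*

*(iii) For all $x,v,t$, some random tangent vector at $X_t$ satisfies Eq. 1 and this bound in place of $W_tv$.*

*If $K>0$, reflected transport gives*

$$\sup_{T\ge0}\mathbb EG_T^2\le K^{-2}\max_x|Df(x)|^2\max_x|g(x)|^2. \tag{5}$$

The vector in (iii) may depend nonlinearly on $v$, on the whole trajectory, and on additional simulations. None of these resources improves the best constant $K$.

### Bounded variance in reversible dimerization

Consider a birth–death chain with rates $b$ and $d$ at $x$, and rates $b^\pm,d^\pm$ at $x\pm1$. A birth replaces $(v_+,v_-)$ by $(v_+,-v_+)$, and a death replaces it by $(-v_-,v_-)$. Between events,

$$\dot v_+=(d-2d^+)v_+-dv_-+\partial_\theta\log b,\qquad \dot v_-=(b-2b^-)v_--bv_++\partial_\theta\log d .$$

For $A+B\rightleftharpoons C$ with rate constants $k_1,k_2$, the curvature is at least $(k_1+k_2)/2$ (SI Appendix, Section S3). Equation 5 therefore bounds the variance for all times, at any rate constants and copy numbers. This is the model in which Burger et al. (5) found unbounded growth for both unbiased estimators.

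### Stable rate equations give stable exact gradients

Positive curvature requires contraction at every state and instant, whereas a stable network may amplify perturbations before damping them. We now allow such amplification.

Consider $M$ reactions with reactant multiplicities $s_{ij}$ and nonzero changes $\nu_j$, where $\nu_{ij}\ge-s_{ij}$. Let $S=[\nu_1\cdots\nu_M]$ and $z=x/\Omega$. The propensities and their macroscopic limits are

$$a_j(x;\theta)=\Omega\,h_j(z;\theta)\prod_i\frac{(x_i)_{s_{ij}}}{\Omega^{s_{ij}}},\qquad \alpha_j(z;\theta)=h_j(z;\theta)\prod_iz_i^{s_{ij}} .$$

Here $(x)_s$ is a falling factorial and $h_j$ is smooth and strictly positive. Constant $h_j$ gives mass action, and other choices describe saturation or regulation. Let $z^*$ be an equilibrium of $\dot z=S\alpha(z)$ with positive coordinates. We assume that its stoichiometric class $\mathcal K=(z^*+\operatorname{im}S)\cap\{z\ge0\}$ is bounded. The states are the integer points of $\Omega\mathcal K$, for any $\Omega$ for which there are such points.

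**Stability hypothesis.** The equilibrium $z^*$ attracts all of $\mathcal K$, and the eigenvalues of $S\alpha'(z^*)$ on $\operatorname{im}S$ have negative real parts.

The estimator, specified in Materials and Methods, carries a zero-mass signed measure $\tau_t$ on the reaction-count vectors $m$ that can be fired from $X_t$ in at most $r$ steps. The lookahead $r$ depends only on $S$. The readout is

$$G_t=\tau_t[f]:=\sum_m\tau_t(m)f(X_t+Sm).$$

All updates are linear, so the rule has a reverse mode. It uses no randomness beyond the forward path.

**Theorem 3.** *Assume the stability hypothesis. There are constants $c,C,\Omega_0>0$, depending only on the network, its class, and $\theta$, with the following properties. Let $\Omega\ge\Omega_0$, let $X_0$ be any state, and let $f(x)=\bar f(x/\Omega)$ with $\|\bar f\|_{C^2}\le1$.*

*(a) For all $T\ge0$, $\ \mathbb EG_T=\partial_\theta\mathbb Ef(X_T)$ and $\mathbb EG_T^2\le C$.*

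*(b) With $T_0=C\log\Omega$,*

$$\sup_{T\ge T_0}\operatorname{Var}G_T\le C/\Omega .$$

*If $|X_0/\Omega-z^*|\le\Omega^{-1/2}$, this bound holds for all $T\ge0$.*

*(c) For every $T>0$,*

$$\mathbb E\left|\frac1T\int_{T_0}^{T_0+T}G_t\,dt-\partial_\theta\lim_{t\to\infty}\mathbb Ef(X_t)\right|^2\le\frac{C\log\Omega}{\Omega T}.$$

*(d) Without the source, and started from $\tau_0=\delta_{e_j}-\delta_0$ at a state with $a_j(x)>0$, the rule satisfies, for every function $u$,*

$$\mathbb E\,\tau_t[u]=P_tu(x+\nu_j)-P_tu(x),\qquad \mathbb E\|\tau_t\|^2\le \frac{C\Omega}{a_j(x)}e^{-ct}. \tag{6}$$

Here $\|\cdot\|$ is the Euclidean norm of the coefficients. The number of simulated events is of order $\Omega T$. Part (c) thus gives, up to a logarithm, the error that would result if each event supplied an independent gradient sample of bounded variance.

### Macroscopic stability and lookahead are both needed

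Call $m^+-m^-\in\ker S$ a *short relation* if $m^+$ and $m^-$ are count vectors with at most two reactions each.

**Theorem 4.** *Consider a network as above, without the stability hypothesis.*

*(a) Suppose that, for arbitrarily large $\Omega$, some random zero-mass measures with a fixed lookahead satisfy Eq. 6 with fixed constants. Then $z^*$ is linearly stable and attracts every positive point of $\mathcal K$.*

*(b) Suppose that short relations do not span $\ker S$. Then, for large $\Omega$, no exact one-step rule has $\mathbb E_x|W_tv|^2\to0$ for all $x$ and $v$.*

Part (a) recovers the stability hypothesis except on the boundary of $\mathcal K$. Part (b) applies even to the cycle $A\to B\to C\to A$, which Theorem 3 covers with $r=3$.

## Discussion

Discrete event selection does not force a choice between bias and growing variance. The finite differences identified in Ref. (2) can be carried exactly along one path. For large bounded networks with a positive equilibrium, they can be carried stably essentially when the rate equations are stable.

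Uniformity in time raises two difficulties. First, a long trajectory eventually reaches states in which a reactant is nearly exhausted, so these states cannot be discarded as rare. They are controlled by a curvature bound that holds up to the boundary, independently of $\Omega$. Second, a perturbation can accumulate around a reaction cycle without changing any concentration. Removing this circulation without bias is the purpose of the lookahead.

The results have limits. Theorem 2 optimizes tangent growth, not the variance for one chosen observable. Theorem 3 does not cover oscillators, multistable networks, or unbounded classes, although Theorem 1 gives exact gradients for any finite version of them. Its constants depend on the network, and its tangent can have of order $M^r$ components. We report no numerical comparison with PST.

## Materials and Methods

### Reflected transport on reaction counts

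We apply reflected transport to the chain of reaction counts $N_t\in\mathbb Z_{\ge0}^M$, with $X_t=X_0+SN_t$. Two routes of length at most two then meet only when they contain the same reactions. Let $a_0=\sum_ja_j$, and let $p_{jk}=a_j(x)a_k(x+\nu_j)$, taken as zero if $a_j(x)=0$. Define

$$\rho_{jk}=\frac{p_{kj}-p_{jk}}{p_{kj}+p_{jk}},\qquad \bar p_{jk}=\frac{2p_{jk}p_{kj}}{p_{jk}+p_{kj}},$$

with $0/0=0$. Equations 2 and 3 become

$$(B_jv)_k=v_k+\rho_{jk}(v_k-v_j),\qquad a_k(Av)_k=\sum_j(\bar p_{jk}-a_ja_k)(v_j-v_k). \tag{7}$$

If reaction $j$ enables a previously disabled reaction $k$, then $\rho_{jk}=-1$ and $(B_jv)_k=v_j$.

### Cycle correction

Choose an integer basis $m_i^+-m_i^-$ of $\ker S$, with $m_i^\pm\ge0$. Let $r\ge2$ bound the number of reactions in each $m_i^\pm$. Write the orthogonal projection onto $\ker S$ as $\Pi w=\sum_i\ell_i(w)(m_i^+-m_i^-)$.

Let $\mathcal M_n(x)$ be the space of zero-mass signed measures on count vectors that can be fired from $x$, in some order, in at most $n$ steps. We identify $v$ with $\mu_1=\sum_ka_kv_k(\delta_{e_k}-\delta_0)\in\mathcal M_1(x)$, and put $w_k=a_kv_k/\Omega$. The generator maps $\mathcal M_n(x)$ into $\mathcal M_{n+1}(x)$ by

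$$\mu L=\sum_{m,k}\mu(m)\,a_k(x+Sm)(\delta_{m+e_k}-\delta_m).$$

For $m\ne0$, let $j(m)$ be the smallest index that begins an admissible firing order. Split a measure at this first reaction:

$$R_0\mu=\sum_{m\ne0}\mu(m)(\delta_{e_{j(m)}}-\delta_0),\qquad R_j\mu=\sum_{m:\,j(m)=j}\mu(m)(\delta_{m-e_j}-\delta_0).$$

Then $R_0\mu\in\mathcal M_1(x)$, and $R_j$ maps $\mathcal M_{n+1}(x)$ into $\mathcal M_n(x+\nu_j)$.

Fix $0<\varepsilon<\min_iz_i^*$ and let $U=\{z\in\mathcal K:\min_iz_i\ge\varepsilon\}$. For large $\Omega$, all $m_i^\pm$ can be fired when $z\in U$. With $\bar s=\max_j\sum_is_{ij}$, set

$$\omega(x)=1+\Big(\frac{\Omega}{1+\min_ix_i}\Big)^{\bar s},\qquad \kappa=\Lambda\Omega\,\omega,$$

where the constant $\Lambda\ge1$ is fixed in Section S5.

The tangent is $\tau=\mu_1+\dots+\mu_r$, with registers $\mu_n\in\mathcal M_n(x)$ that start at zero. Between events,

$$\begin{aligned}\dot\mu_1&=A\mu_1+g+\sum_{n=2}^rR_0(\mu_nL+\kappa\mu_n),\\ \dot\mu_n&=(a_0-\kappa)\mu_n-\mathbf 1_{\{n=r\}}\mathbf 1_U(z)\,\Omega\sum_i\ell_i(w)(\delta_{m_i^+}-\delta_{m_i^-}),\qquad n\ge2.\end{aligned} \tag{8}$$

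When reaction $j$ fires, we use pre-event values and $\mu_{r+1}=0$ in

$$\mu_1\leftarrow B_j\mu_1+\frac{\kappa}{a_j}R_j\mu_2,\qquad \mu_n\leftarrow\frac1{a_j}R_j(\mu_nL+\kappa\mu_{n+1}),\quad n\ge2. \tag{9}$$

In Theorem 3(d), the initial measure is placed in $\mu_1$.

The last term of Eq. 8 is invisible to every function of the state, because $Sm_i^+=Sm_i^-$. Later events pass it down to $\mu_1$, where it cancels the circulation. Compensating a damping term by event weights is similar in spirit to the path-kernel method for diffusions (23). Each holding interval requires the solution of one constant-coefficient linear system, whose dimension is bounded independently of $\Omega$ and $T$.

# SI Appendix

## Supplementary Theory

Throughout, $\mathcal G$ is the generator of the joint state and tangent process. For a fixed chain, the tangent grows at most exponentially in elapsed time and event count, and the event count is dominated by a Poisson variable. Dynkin's formula therefore applies to every function below.

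### S1. Exactness: proof of Theorem 1

Differentiating Eq. 1 at $t=0$ gives

$$\langle Av,Df(x)\rangle+\sum_yq(x,y)\big[\langle B_yv,Df(y)\rangle-\langle v,Df(x)\rangle\big]=\langle v,DLf(x)\rangle. \tag{S1}$$

Conversely, suppose Eq. (S1) holds and put $V_t=P_{T-t}f$. Since $\partial_tV_t=-LV_t$,

$$\langle v_t,DV_t(X_t)\rangle-\int_0^t\langle g,DV_s\rangle(X_s)\,ds$$

is a martingale. Without the source, this gives Eq. 1. With the source and $v_0=0$, it gives

$$\mathbb EG_T=\int_0^TP_s\langle g,DP_{T-s}f\rangle(X_0)\,ds=\partial_\theta P_Tf(X_0). \tag{S2}$$

The last equality is Duhamel's formula, because $(\partial_\theta L)u=\langle g,Du\rangle$.

It remains to check Eq. (S1) for reflected transport. Both sides are linear in $f$, vanish on constants, and involve only states within two steps of $x$. It suffices to test indicators of states at distance one or two.

For $f=\mathbf 1_z$ with $z$ at distance two, Eq. (S1) reads

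$$\sum_yq(x,y)q(y,z)[\varphi(z)-v_y]=\sum_yq(x,y)q(y,z)v_y,$$

which is Eq. 2. For $f=\mathbf 1_u$ with $u$ a successor, the left side is

$$q(x,u)\big[(A^*v)_u-L\varphi(u)-q_0(x)v_u\big]+\sum_yq(x,y)q(y,u)(v_u-v_y),$$

and the right side is

$$\sum_yq(x,y)q(y,u)v_y-q(x,u)\big[q_0(u)v_u+L\varphi(x)\big].$$

They agree by Eq. 3. This verification is local, so Eq. (S1) also holds on the infinite lattice of reaction counts. ∎

### S2. Optimality: proof of Theorem 2

Take an exact rule and any $f$ with $Df(x)=v$. Use Eq. (S1) to eliminate $\langle Av,v\rangle$ and complete the square:

$$\begin{aligned}\mathcal E(v)&=2\langle Df,DLf\rangle(x)+\sum_yq(x,y)\big[|B_yv|^2-2\langle B_yv,Df(y)\rangle+|Df(x)|^2\big]\\&=-2\Gamma_2(f)(x)+\sum_yq(x,y)|B_yv-Df(y)|^2.\end{aligned} \tag{S3}$$

Apply this first to reflected transport. The left side does not depend on $f$, and the last sum vanishes at $f=\varphi$. Thus $\varphi$ attains the minimum defining $\mathrm{Ric}_x(v)$. Taking $f=\varphi$ for a general exact rule gives Eq. 4. A minimizing rule has $B=B^*$, and Eq. (S1) then determines $A$.

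Under (i), reflected transport without the source satisfies $\mathcal G|v|^2\le-2K|v|^2$, which gives (ii). Statement (ii) implies (iii). Under (iii), take $v=DP_tf(x)$ and apply Cauchy–Schwarz to obtain

$$|DP_tf|^2\le e^{-2Kt}P_t|Df|^2 .$$

The two sides agree at $t=0$, and comparing their derivatives gives (i).

Finally, $v_T=\int_0^TW_{s,T}g(X_s)\,ds$. Minkowski's inequality, the Markov property, and (ii) give $(\mathbb E|v_T|^2)^{1/2}\le\max|g|/K$. Equation 5 follows. ∎

### S3. Curvature of reversible dimerization

Curvature formulas for birth–death chains are known (24); we include the short calculation. Here $\varphi(x\pm2)=2v_\pm$, so

$$L|D\varphi|^2=b(b^++d^+)v_+^2+d(b^-+d^-)v_-^2-(b+d)(bv_+^2+dv_-^2),$$

$$\langle D\varphi,DL\varphi\rangle=b(b^+-d^+)v_+^2+d(d^--b^-)v_-^2-(bv_++dv_-)^2 .$$

Consequently,

$$\mathrm{Ric}_x(v)=bd(v_++v_-)^2+\frac{bv_+^2}{2}\big[b-b^++3(d^+-d)\big]+\frac{dv_-^2}{2}\big[d-d^-+3(b^--b)\big].$$

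With $x$ complexes and totals $n_A,n_B$, the rates are $b=k_1(n_A-x)(n_B-x)$ and $d=k_2x$. From each state to the next, $b$ decreases by at least $k_1$ and $d$ increases by $k_2$. Thus $\mathrm{Ric}_x(v)\ge\tfrac12(k_1+k_2)|v|^2$.

### S4. A curvature bound that holds up to the boundary

From now on, $c,C>0$ may change between lines, but do not depend on $\Omega$, time, state, or tangent. We take $\Omega$ sufficiently large. Let $\Delta_jF$ be the change of a function $F$ of state and tangent at reaction $j$, and define

$$\mathcal VF=\sum_ja_j|\Delta_jF|.$$

For a function $\varpi$ of the state alone,

$$\mathcal G(\varpi F)=\varpi\,\mathcal GF+F\,L\varpi+\sum_ja_j\,\Delta_j\varpi\,\Delta_jF. \tag{S4}$$

*Propensity estimates.* We have $a_j\le C\Omega$ and $|g_j|\le C$. For bounded admissible $m$, Taylor expansion gives

$$a_k(x+Sm)-a_k(x)=\nabla\alpha_k(z)\cdot Sm+O(1/\Omega). \tag{S5}$$

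A nonzero falling factorial $(x_i)_s$ is comparable to $(1+x_i)^s$. Hence, for enabled reactions $j,k$,

$$a_j\ge c\,\Omega/\omega,\qquad \omega(x+\nu_j)\le C\omega(x),\qquad a_k(x+\nu_j)\le Ca_k(x). \tag{S6}$$

On $U$, we have $\omega\le C$ and all $a_j\ge c\Omega$.

The product form of the propensities also gives

$$\frac{a_k(x+\nu_j)}{a_k(x)}\ge1-\frac C\Omega-\sum_{i:\,\nu_{ij}<0,\ s_{ik}>0}\frac C{x_i}.$$

If $\nu_{ij}<0$, species $i$ is a reactant of $j$, so $a_j\le Cx_i$. Therefore $a_ja_k-p_{jk}\le Ca_k$. Equation (S5) gives $|p_{jk}-a_ja_k|\le Ca_j$. Together these yield

$$a_ja_k-p_{jk}\le C\min(a_j,a_k). \tag{S7}$$

**Lemma S1.** *For the rule in Eq. 7, without source or registers, at every state,*

$$\mathcal G|v|^2+c\,\mathcal V|v|^2\le C|v|^2 .$$

*Proof.* Reflection about a weighted mean preserves the weighted sum of squares. Applying this to each pair of routes gives $\sum_ja_j|B_jv|^2=\sum_{j,k}p_{jk}v_j^2$. Symmetry of $\bar p_{jk}$ then gives

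$$\mathcal G|v|^2=\sum_ja_j(\Delta_ja_0)v_j^2-\sum_{j,k}(\bar p_{jk}-a_ja_k)(v_j-v_k)^2. \tag{S8}$$

Here and below, double sums run over enabled reactions. Put

$$\epsilon_{jk}=|p_{jk}-a_ja_k|+|p_{kj}-a_ja_k|\le C\max(a_j,a_k).$$

The harmonic mean $2st/(s+t)$ is 2-Lipschitz in each variable, and its partial derivatives are bounded below by a positive constant on $[1,C]^2$. Thus, on $[0,C]^2$,

$$\frac{2st}{s+t}-1\ge c\big[(s-1)_++(t-1)_+\big]-2\big[(1-s)_++(1-t)_+\big].$$

Take $s=p_{jk}/(a_ja_k)$ and $t=p_{kj}/(a_ja_k)$. Equations (S6) and (S7) give

$$\bar p_{jk}-a_ja_k\ge c\,\epsilon_{jk}-C\min(a_j,a_k).$$

If $a_j\ge a_k$, then $\epsilon_{jk}(v_j^2+v_k^2)\le Ca_jv_j^2+2\epsilon_{jk}(v_j-v_k)^2$. Since $|\Delta_ja_0|\le C$, Eq. (S8) implies

$$\mathcal G|v|^2\le C|v|^2-c\,\mathcal D,\qquad \mathcal D=\sum_{j,k}\epsilon_{jk}(v_j^2+v_k^2).$$

For enabled $k$, the bounds $|\rho_{jk}|\le1$ and $p_{jk}|\rho_{jk}|\le\epsilon_{jk}$ give

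$$\big|p_{jk}(B_jv)_k^2-a_ja_kv_k^2\big|\le C\epsilon_{jk}(v_j^2+v_k^2).$$

A newly enabled $k$ contributes $p_{jk}v_j^2\le Ca_jv_j^2$, by Eq. (S5). Hence $\mathcal V|v|^2\le C(\mathcal D+|v|^2)$, and the lemma follows. ∎

### S5. Exactness and energy of the cycle correction

Let $\sigma=1$ when the source is present and $\sigma=0$ otherwise.

*Exactness.* Every zero-mass measure $\mu$ equals $R_0\mu$ plus the sum over $j$ of $R_j\mu$ translated by $e_j$. Apply the generator of Eqs. 8 and 9 to $\tau$, viewed as a measure based at the current counts $N$.

For $n\ge2$, the drift $a_0\mu_n$ cancels the removal of $\mu_n$ at events. The terms containing $R_0$ and $R_j$ reassemble to $\mu_nL+\kappa\mu_n$, and the remaining drift cancels $\kappa\mu_n$. By Eq. (S1), the terms containing $A$ and $B_j$ contribute $\mu_1L$. Thus, for every function $\phi$ of the counts,

$$\begin{aligned}\mathcal G\sum_m\tau(m)\phi(N+m)={}&\sum_m\tau(m)L\phi(N+m)+\sigma\langle g,D\phi(N)\rangle\\&-\mathbf 1_U\,\Omega\sum_i\ell_i(w)\big[\phi(N+m_i^+)-\phi(N+m_i^-)\big].\end{aligned} \tag{S9}$$

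The last term vanishes when $\phi$ depends only on the state. The martingale argument of Section S1 now proves the equalities in Theorem 3(a) and (d).

*Register energy.* Define

$$E=\frac{|v|^2}{\Omega},\qquad \mathcal N=\sum_{n=2}^r(\Lambda\omega)^{2n}\|\mu_n\|^2,\qquad \Theta=E+\sqrt{E\mathcal N}+\frac{\mathcal N}{\Omega}.$$

We have $|w|^2\le CE$ everywhere and $E\le C|w|^2$ on $U$.

The maps $R_j$ are uniformly bounded and $\|\mu L\|\le C\Omega\|\mu\|$. By Eqs. 9 and (S6), the value of $\mathcal N$ after reaction $j$ satisfies $\mathcal N^{(j)}\le C(\Omega/a_j)^2\mathcal N$. Hence $\sum_ja_j\mathcal N^{(j)}\le C\Omega\omega\mathcal N$, with $C$ independent of $\Lambda$. Apart from the last term of Eq. 8,

$$\mathcal G\mathcal N+\mathcal V\mathcal N\le2(a_0-\kappa)\mathcal N+2\sum_ja_j\mathcal N^{(j)}\le(C-2\Lambda)\Omega\omega\mathcal N .$$

Fix $\Lambda$ so that $C-2\Lambda\le-2$. The omitted term acts only on $U$ and contributes at most $C\Omega\sqrt{E\mathcal N}$. Therefore

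$$\mathcal G(\mathcal N/\Omega)+\mathcal V(\mathcal N/\Omega)\le-\mathcal N+CE. \tag{S10}$$

*Effect on the first register.* By Eq. (S6), each $\mu\in\mathcal M_1(x)$ has normalized norm $|\mu|/\sqrt\Omega\le C\sqrt\omega\,\|\mu\|/\Omega$. Also $\|\mu_n\|\le\omega^{-2}\sqrt{\mathcal N}$ for $n\ge2$. In the normalized norm, the additional drift of $\mu_1$ is thus at most $C\sqrt{\mathcal N}$, and its additional jump at reaction $j$ is at most $C\sqrt{\mathcal N/\omega}\,/a_j$.

Moreover, $|B_jv|^2/\Omega\le C\max_kv_k^2\le C\omega E$. The additional jump therefore changes $a_j\Delta_jE$ by at most

$$C\sqrt{E\mathcal N}+\frac{C\mathcal N}{\omega a_j}\le C\Theta .$$

The source contributes at most $C\sigma\sqrt E$ to $\mathcal GE$. With Lemma S1, we obtain at every state

$$\mathcal GE+c\,\mathcal VE\le C(\Theta+\sigma). \tag{S11}$$

*Mean displacement.* Put $\xi=\Omega^{-1}\sum_m\tau(m)\,m$. Then

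$$|\xi-w|\le C\sqrt{\mathcal N}/\Omega,\qquad \|\tau\|\le C\big(\Omega\sqrt E+\sqrt{\mathcal N}\big). \tag{S12}$$

Taking $\phi(N)=N$ in Eq. (S9), and using Eq. (S5), gives

$$\mathcal G\xi=\big[\alpha'(z)S-\mathbf 1_U\Pi\big]\xi+\sigma\,\partial_\theta\alpha(z)+O\Big(\frac{\sigma+\sqrt E+\sqrt{\mathcal N}}{\Omega}\Big). \tag{S13}$$

On $U$, both $\rho_{jk}$ and $\Delta_ja_k/a_k$ are $O(1/\Omega)$, and the terms containing $R_j$ in Eq. 9 have size $O(\sqrt{\mathcal N})$. Consequently, on $U$,

$$\max_k|\Delta_jv_k|+|\Delta_j\xi|\le C\,\frac{\sqrt E+\sqrt{\mathcal N}}{\Omega},\qquad \mathcal VE\le C\Theta. \tag{S14}$$

### S6. A global Lyapunov function: proof of Theorem 3(a) and (d)

*The state.* The flow $\Phi_t$ of the rate equations preserves $\mathcal K$. Compactness and the stability hypothesis give $|\Phi_tz-z^*|\le Ce^{-ct}|z-z^*|$ on $\mathcal K$. For a sufficiently large fixed $t_1$, set

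$$\psi(z)=\int_0^{t_1}|\Phi_tz-z^*|^2dt .$$

This function is smooth and comparable to $|z-z^*|^2$. Its derivative along the flow is $|\Phi_{t_1}z-z^*|^2-|z-z^*|^2\le-c\psi$. Taylor expansion gives

$$L\psi\le-c\psi+\frac C\Omega,\qquad |\Delta_j\psi|\le\frac C\Omega\Big(\sqrt\psi+\frac1\Omega\Big). \tag{S15}$$

*The tangent near equilibrium.* Let $J=\alpha'(z^*)S-\Pi$. On $\ker S$ it equals $-I$. Since $SJ=S\alpha'(z^*)S$, its action on $\mathbb R^M/\ker S$ is conjugate to the macroscopic Jacobian. All eigenvalues of $J$ therefore have negative real parts. Choose a positive definite $H$ with $J^{\mathsf T}H+HJ=-2I$, and put $Q_0=\xi^{\mathsf T}H\xi$. Then

$$\mathcal GQ_0=2\xi^{\mathsf T}H\,\mathcal G\xi+\sum_ja_j(\Delta_j\xi)^{\mathsf T}H\Delta_j\xi .$$

On a sufficiently small ball $U_0\subset U$ about $z^*$, Eqs. (S12)–(S14) yield

$$\mathcal GQ_0\le-cE+C\mathcal N/\Omega+C\sigma,\qquad \mathcal VQ_0\le C\Theta. \tag{S16}$$

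*Joining the estimates.* Take a smooth cutoff $0\le\chi\le1$, supported in the interior of $U_0$ and equal to one near $z^*$. For a small constant $\eta>0$, set

$$F=\chi Q_0+(1-\chi)E,\qquad Q=F+\eta\,\mathcal N/\Omega .$$

By Eq. (S12), $Q$ is comparable to $E+\mathcal N/\Omega$.

On a smaller fixed ball $U_1$, we have $F=Q_0$ before and after every jump. Combine Eqs. (S10) and (S16), choosing first $\eta$ and then the coefficient of $\mathcal VQ$ small. This gives, on $U_1$,

$$\mathcal GQ+c\,\mathcal VQ\le-c(Q+\mathcal N)+C\sigma .$$

At every state, $\mathcal GF+c\,\mathcal VF\le C(\Theta+\sigma)$. Outside $U_0$ this is Eq. (S11). Inside $U_0$ it follows from Eqs. (S4), (S11), (S14), and (S16), because $\Delta_j\chi=O(1/\Omega)$. Add $\eta$ times Eq. (S10), and use $C\Theta\le\eta\mathcal N/2+C_\eta E$, to obtain

$$\mathcal GQ+c\,\mathcal VQ+c\,\mathcal N\le C(Q+\sigma).$$

Since $\psi\ge c$ outside $U_1$, the two bounds combine into

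$$\mathcal GQ+c\,\mathcal VQ+c\,\mathcal N\le(C\psi-c)Q+C\sigma. \tag{S17}$$

*Absorbing excursions.* Put $\widehat Q=e^{\beta\psi}Q$. By Eq. (S15), the weight has relative jumps $O_\beta(1/\Omega)$ and satisfies

$$Le^{\beta\psi}\le(-c\beta\psi+C_\beta/\Omega)\,e^{\beta\psi}.$$

Fix $\beta$ large enough to cancel $C\psi$ in Eq. (S17). The cross term in Eq. (S4) is then absorbed by $c\,\mathcal VQ$. Since $\mathcal V\widehat Q\le C(Q+\mathcal VQ)$, we conclude that

$$\mathcal G\widehat Q\le-c\big(\widehat Q+\mathcal N+\mathcal V\widehat Q\big)+C\sigma. \tag{S18}$$

Thus $\mathbb E\widehat Q_t\le e^{-ct}\widehat Q_{t=0}+C\sigma$. Equation (S12) gives $\|\tau\|^2\le C\Omega^2\widehat Q$, and $|G_t|\le C\|\tau_t\|/\Omega$ because $\tau_t$ has zero mass. This proves (a). The initial tangent in (d) has $E=1/(\Omega a_j)$ and $\mathcal N=0$, which proves (d). ∎

### S7. Variance and time averages: proof of Theorem 3(b) and (c)

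*Variance.* Let $Y=(1+\Omega\psi)^2$. Equation (S15) gives $LY\le-cY+C$ and $|\Delta_jY|\le CY/\sqrt\Omega$. By Eqs. (S4) and (S18),

$$\mathcal G(Y\widehat Q)\le-cY\big(\widehat Q+\mathcal N+\mathcal V\widehat Q\big)+C(Y+\widehat Q). \tag{S19}$$

Let $\xi^*$ solve $\dot\xi^*=J\xi^*+\partial_\theta\alpha(z^*)$ with $\xi^*(0)=0$. Since $\psi\ge c$ outside $U$, Eq. (S13) gives at every state

$$|\mathcal G\xi-J\xi-\partial_\theta\alpha(z^*)|^2\le C(\psi+\Omega^{-2})(1+\widehat Q+\mathcal N).$$

On $U$, Eq. (S14) gives $\sum_ja_j|\Delta_j\xi|^2\le C(\widehat Q+\mathcal N)/\Omega$. Outside $U$, the inequality $|\xi|^2\le C\widehat Q$ bounds this sum by $C(\Omega\widehat Q+\mathcal V\widehat Q)$, and there $Y\ge c\Omega^2$. Hence $\Xi=(\xi-\xi^*)^{\mathsf T}H(\xi-\xi^*)$ satisfies

$$(\partial_t+\mathcal G)\Xi\le-c\,\Xi+\frac{CY}{\Omega}\big(1+\widehat Q+\mathcal N+\mathcal V\widehat Q\big). \tag{S20}$$

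Set $\Psi=\Omega\,\Xi+C_1Y\widehat Q+C_2(Y+\widehat Q)$. Choosing first $C_1$ and then $C_2$ large, Eqs. (S18)–(S20) give $(\partial_t+\mathcal G)\Psi\le-c\Psi+C$. Initially, $\Psi=C_2Y(X_0)$.

Taylor expansion gives $G_t=\nabla\bar f(z)\cdot S\xi+O(\|\tau\|/\Omega^2)$. Therefore

$$|G_t-\nabla\bar f(z^*)\cdot S\xi^*(t)|^2\le C\big(\Xi+\psi\widehat Q+\widehat Q/\Omega^2\big)\le C\Psi/\Omega .$$

The subtracted term is deterministic, so

$$\operatorname{Var}G_t\le\frac C\Omega\Big[1+\big(1+\Omega|X_0/\Omega-z^*|^2\big)^2e^{-ct}\Big].$$

This proves (b).

*Time averages.* Let $\operatorname{Lip}(u)$ be the largest absolute change of $u$ across an allowed transition. Equations 6 and (S6) give

$$\operatorname{Lip}(P_tu)\le\Omega^Ce^{-ct}\operatorname{Lip}(u).$$

Apply this to both semigroups in Eq. (S2), using $\operatorname{Lip}(\langle g,Du\rangle)\le C\Omega\operatorname{Lip}(u)$. After decreasing $c$, we obtain $\operatorname{Lip}(\partial_\theta P_tf)\le\Omega^Ce^{-ct}$.

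By Eq. (S9) and the martingale argument, the conditional mean of $G_{s+t}$ given the path up to time $s$ is

$$\tau_s[P_tf]+\partial_\theta P_tf(X_s).$$

The first term has $L^2$ norm at most $\Omega^Ce^{-ct}$. There are at most $\Omega^C$ states, so every reachable state is within $\Omega^C$ transitions of $X_0$. The second term therefore differs from the constant $\partial_\theta P_tf(X_0)$ by at most $\Omega^Ce^{-ct}$. Together with (b), this gives, for $s\ge T_0$,

$$|\operatorname{Cov}(G_s,G_{s+t})|\le\min\{C/\Omega,\ \Omega^Ce^{-ct}\}.$$

The integral of this bound over $t\ge0$ is at most $C\log\Omega/\Omega$. The time average thus has variance at most $C\log\Omega/(\Omega T)$.

For its bias, observe that

$$|\partial_t\partial_\theta P_tf|=|L\,\partial_\theta P_tf+\langle g,DP_tf\rangle|\le\Omega^Ce^{-ct}.$$

For a finite chain with fixed allowed transitions, the zero eigenvalue of $L$ is semisimple with constant multiplicity, and all other eigenvalues have negative real parts. Hence $\partial_\theta$ commutes with the limit $t\to\infty$. After enlarging the constant in $T_0$, the bias is at most $\min\{1/\Omega,1/(\Omega T)\}$. Its square is at most $1/(\Omega^2T)$, which proves (c). ∎

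### S8. Necessity: proof of Theorem 4

*(a)* Take $u(x)=x_i/\Omega$ in Eq. 6. Zero mass and fixed lookahead give

$$|P_tu(x+\nu_j)-P_tu(x)|\le\frac C\Omega\sqrt{\frac{\Omega}{a_j(x)}}\;e^{-ct/2}.$$

Let $z$ and $z^*$ have all coordinates at least $\delta>0$. Within a bounded distance of the segment from $\Omega z$ to $\Omega z^*$, there is a lattice path with steps $\pm\nu_j$ and length at most $C\Omega|z-z^*|+C$, whose ends are within a bounded distance of those two points. All propensities along it are at least $c_\delta\Omega$.

Sum the last inequality along this path and let $\Omega\to\infty$ at fixed $t$. By the law of large numbers for density-dependent chains (25), $X_0/\Omega\to z$ implies $X_t/\Omega\to\Phi_tz$ in probability. The means also converge, because $\mathcal K$ is bounded. Hence

$$|\Phi_tz-z^*|\le C_\delta\,e^{-ct/2}|z-z^*|.$$

This gives attraction, and differentiating at $z=z^*$ gives linear stability.

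*(b)* Choose $\gamma\in\mathbb R^M$ orthogonal to every short relation, with $\gamma\cdot(m^+-m^-)\ne0$ for some integer vector $m^+-m^-\in\ker S$. At each state $x$, the function $\phi(x+Sm)=\gamma\cdot m$ is well defined on the states within two reactions. At $x$ and its successors, $D\phi=\gamma$ and $L\phi=\gamma\cdot a$.

For any exact one-step rule without source, Eq. (S1) therefore gives $\mathcal G\langle v,\gamma\rangle=\langle v,D(\gamma\cdot a)\rangle$. Integrating and using Eq. 1,

$$\mathbb E_x\langle W_tv,\gamma\rangle=\Big\langle v,\ \gamma+D\int_0^tP_s(\gamma\cdot a)\,ds\Big\rangle .$$

If the tangent decayed for all $x$ and $v$, then $\gamma$, viewed as a function on transitions, would be a limit of discrete gradients. These form a finite-dimensional space, so $\gamma$ would itself be a gradient. For large $\Omega$, however, both $m^+$ and $m^-$ can be fired from a state near $\Omega z^*$. The two routes have the same endpoint and different sums of $\gamma$, a contradiction. ∎
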